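\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Functional dependence and time reversal\\ in autoregressions with log-concave noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly ergodic real autoregression $X_t=r(X_{t-1})+\varepsilon_t$ can have a positive Lyapunov exponent, and it need not be a function of its innovations. We ask whether this can also happen when the process is read backward in time. If the noise has a positive log-concave density and the stationary law has a logarithmic moment, it cannot. For every measurable $r$, the reversed chain has a negative Lyapunov exponent, its trajectories synchronize, and the process is a Bernoulli shift of its backward innovations. For Gaussian noise and finite variance, the backward exponent is at most $\frac12\log R^2$, where $R^2$ is the coefficient of determination, with equality only for affine $r$. The backward functional dependence coefficients decay at least at a stretched exponential rate under geometric ergodicity and a moment condition. They decay geometrically for bounded $r$ under a mild condition on the tails of the noise. Two examples show that log-concavity can neither be dropped nor be replaced by symmetry and unimodality.
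\end{abstract}

\noindent
{\sl 2020 Mathematics Subject Classification:} Primary 60J05; secondary 37H15, 60E15, 62M10.\\
{\sl Keywords and Phrases:} Backward innovations, Bernoulli shift, functional dependence, log-concavity, Lyapunov exponent, time reversal.

\section{Introduction}

Many limit theorems for nonlinear time series start by writing the process as a function of i.i.d.\ variables and measuring, as in Wu \cite{Wu}, the effect of resampling one of them. For the autoregression
\begin{equation}\label{ar}
X_t=r(X_{t-1})+\varepsilon_t,
\end{equation}
the obvious candidates are the $\varepsilon_t$, and they serve well when the random maps contract on average \cite{DF,WS}. Doukhan and Truquet \cite{DT} showed that they can fail for uniformly ergodic models with Gaussian noise. For $r(x)=a\sin x$ with $|a|$ large, the Lyapunov exponent is positive and no representation in the $\varepsilon_t$ has summable dependence coefficients. For a suitable periodic step function $r$, the process is not a function of the $\varepsilon_t$ at all. Their remedy is to enlarge the probability space by a Doeblin splitting.

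The process carries a second canonical i.i.d.\ sequence. Up to an increasing transformation, $\varepsilon_t$ is the conditional rank of $X_t$ given the past. The \emph{backward innovation} $U_t$ is its conditional rank given the future:
\[
U_t=K(X_{t+1},X_t),\qquad K(y,x)=\P(X_0\le x\mid X_1=y).
\]
Inverting $K(y,\cdot)$ gives a recursion $X_t=G(X_{t+1},U_t)$, which has its own Lyapunov exponent $\lambda^*$. One may hope for a representation
\begin{equation}\label{BS}
X_t=H(U_t,U_{t+1},\ldots)
\end{equation}
with rapidly decaying coefficients
\[
\delta_q(n)=\big\|H(U_0,U_1,\ldots)-H(U_0,\ldots,U_{n-1},U_n',U_{n+1},\ldots)\big\|_q ,
\]
where $U_n'$ is an independent copy of $U_n$. For sample means, sample autocovariances, empirical processes and other statistics that do not depend on the direction in which the sample is read, \eqref{BS} is as useful as a causal representation. So we ask: can the failures found in \cite{DT} also occur backward in time?

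Our main result is that they cannot when the noise has a positive log-concave density and $\E\log_+|X_0|<\infty$. Then $\lambda^*<0$ (Theorem~\ref{main}) and \eqref{BS} holds (Theorem~\ref{sync}). The function $r$ is only assumed to be measurable. For Gaussian noise and finite variance we obtain the sharp inequality
\[
\lambda^*\le\frac12\log\frac{\Var r(X_0)}{\Var X_0}
\]
(Theorem~\ref{gauss}). Theorem~\ref{rate} gives rates for $\delta_q(n)$. With Gaussian noise, they are geometric for both examples of \cite{DT} recalled above.

The use of conditional ranks as innovations goes back to Wiener \cite{Wiener}. They need not generate the process; see Rosenblatt \cite{R59,R09}. Under minorization conditions, generating sequences can be built by regeneration, as in Hanson \cite{Hanson} and \cite[Section 4]{DT}, but they depend on auxiliary choices. The $U_t$ involve no choice, and each is a continuous function of two consecutive observations. Innovations of this kind are used for noncausal linear models by Gouri\'eroux and Jasiak \cite{GJ}.

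Time reversal is also a known device for expanding maps of an interval, whose inverse branches contract; see Barbour, Gerrard and Reinert \cite{BGR}. That mechanism is unavailable here, since $r$ need not be expanding or even continuous. We use instead a rearrangement inequality for the score of the noise. We know of no earlier result giving stability of the reversed chain with no regularity condition on $r$.

Section~\ref{S2} computes and bounds the backward exponent. Section~\ref{S3} derives synchronization, the representation \eqref{BS} and the rates. Section~\ref{S4} gives two examples whose noise is not log-concave. In the first, neither the forward nor the backward innovations generate the process. In the second, \eqref{BS} fails for a mixture of two centered Gaussian laws. We end with open questions.

\section{Backward innovations and Lyapunov exponents}\label{S2}

\subsection{The reversed chain}

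The following assumption is in force throughout.
\begin{itemize}
\item[(A)] $r:\R\to\R$ is Borel, and $(X_t)_{t\in\Z}$ is a stationary solution of \eqref{ar} with $\E\log_+|X_0|<\infty$. Each $\varepsilon_t$ is independent of $(X_s)_{s<t}$ and has a positive, absolutely continuous density $f$ with $\int|f'|<\infty$ and $\int f|\log f|<\infty$.
\end{itemize}
Every positive log-concave density meets these conditions on $f$. We write $\psi=-f'/f$ for the score, $h(f)=-\int f\log f$ for the entropy and $m$ for Lebesgue measure. The positive constants $c,C$ may change from line to line.

Let $\mu$ be the law of $X_0$ and $F$ its distribution function. Its density
\[
p(y)=\int f(y-r(x))\,\mu(dx)
\]
is positive, bounded and absolutely continuous. Gibbs' inequality against the Cauchy density shows that $\log p(X_0)$ is integrable. The reversed chain has the kernel
\[
Q_y(dx)=\frac{f(y-r(x))}{p(y)}\,\mu(dx).
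\]
Set $K(y,x)=Q_y((-\infty,x])$, and let $G(y,\cdot):(0,1)\to\R$ be the inverse of $K(y,\cdot)$. Both $K$ and $G$ are jointly continuous. The variable $U_t=K(X_{t+1},X_t)$ is uniform and independent of $(X_s)_{s>t}$. In particular the $U_t$ are i.i.d.

The backward synchronous coupling is defined by
\[
Y_0(y)=y,\qquad Y_n(y)=G(Y_{n-1}(y),U_{-n}),
\]
so that $X_{-n}=Y_n(X_0)$. Every $Q_y$ is equivalent to the invariant law $\mu$. Hence the reversed chain is aperiodic and positive Harris recurrent, and the law of $Y_n(y)$ tends to $\mu$ in total variation for every $y$ \cite[Chapter 13]{MT}. Moreover, $Q_y\le C_a\mu$ for $|y|\le a$. Thus, for such $y$ and all $j\ge1$,
\begin{equation}\label{dom}
\text{law of }(Y_j(y),U_{-j-1},U_{-j-2},\ldots)\ \le\ C_a\times\text{law of }(X_0,U_{-1},U_{-2},\ldots).
\end{equation}

For almost every $y$, we may define
\[
b(y)=\int|\psi(y-r(x))|\,Q_y(dx),\qquad
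\bar\psi(y)=\int\psi(y-r(x))\,Q_y(dx)=-\frac{p'(y)}{p(y)} .
\]
We have $\int b\,d\mu=\int|f'|$ and $\int\bar\psi\,d\mu=0$. Put
\[
g_y(u)=\psi\big(y-r(G(y,u))\big)-\bar\psi(y),\qquad \Gamma_y(u)=\int_0^u g_y(v)\,dv .
\]
Then $\Gamma_y(0)=\Gamma_y(1)=0$, $\|g_y\|_1\le 2b(y)$ and $g_{X_1}(U_0)=\psi(\varepsilon_1)-\bar\psi(X_1)$.

\begin{proposition}\label{formula}
For almost every $(y,u)$, with $x=G(y,u)$,
\[
\partial_yK(y,x)=-\Gamma_y(u),\qquad
\partial_yG(y,u)=\frac{p(y)}{p(x)}\,\frac{\Gamma_y(u)}{f(y-r(x))}.
\]
The backward Lyapunov exponent $\lambda^*=\E\log|\partial_yG(X_1,U_0)|$ is well defined in $[-\infty,\infty)$, and
\begin{equation}\label{lam}
\lambda^*=h(f)+\int\!\!\int_0^1\log|\Gamma_y(u)|\,du\,\mu(dy).
\end{equation}
\end{proposition}

\begin{proof}
As a map into $L^1(\mu)$, $y\mapsto f(y-r(\cdot))$ is an indefinite integral of the Bochner integrable map $y\mapsto f'(y-r(\cdot))$. It is therefore differentiable in norm, with this derivative, at almost every $y$. Fix such a $y$. By the quotient rule, as $y'\to y$,
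\[
K(y',z)-K(y,z)=-(y'-y)\big\{\Gamma_y(K(y,z))+o(1)\big\}\quad\text{uniformly in }z .
\]
For almost every $u$, the function $K(y,\cdot)$ has the positive derivative $f(y-r(x))p(x)/p(y)$ at $x=G(y,u)$. The point $x'=G(y',u)$ tends to $x$, and $K(y',x')=u=K(y,x)$. Hence
\[
(x'-x)\Big\{\frac{f(y-r(x))p(x)}{p(y)}+o(1)\Big\}=K(y,x')-K(y',x')=(y'-y)\{\Gamma_y(u)+o(1)\}.
\]
This gives the derivative of $G$. Finally, $|\Gamma_y|\le2b(y)$, and $\log p(X_1)-\log p(X_0)$ has mean zero.
\end{proof}

\subsection{Functional AR(1) with log-concave noise}

\begin{theorem}\label{main}
Under \textup{(A)}, if $f$ is log-concave, then $\lambda^*<0$.
\end{theorem}

\begin{proof}
Let $g_y^\downarrow$ be the nonincreasing rearrangement of $g_y$, and set
\[
L_y(u)=\int_0^ug_y^\downarrow=\sup_{m(E)=u}\int_Eg_y .
\]
This function is concave and vanishes at $0$ and $1$.

We first compare $|\Gamma_y|$ with $L_y$. Let $0<t<\max|\Gamma_y|$. Let $u_1$ be the first point where $|\Gamma_y|=t$, let $u_3$ be the first zero of $\Gamma_y$ after $u_1$, and let $u_2$ be the last point before $u_3$ where $|\Gamma_y|=t$. The intervals $(0,u_1)$ and $(u_2,u_3)$ are disjoint, and $|\Gamma_y|<t$ on both. The integral of $g_y$ is $t$ over one of them, of length $\ell_+$, and $-t$ over the other, of length $\ell_-$.

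Taking for $E$ the former interval, and then the complement of the latter, gives $L_y(\ell_+)\ge t$ and $L_y(1-\ell_-)\ge t$. By concavity,
\[
m\{L_y\ge t\}\ge1-\ell_+-\ell_-\ge m\{|\Gamma_y|\ge t\}.
\]
It follows that
\begin{equation}\label{rearr}
\int_0^1\log|\Gamma_y|\le\int_0^1\log L_y .
\end{equation}

We next average over $y$. For every real $\beta$ and every set $E$ with $m(E)=u$,
\[
\int_Eg_y\le \beta u-u\bar\psi(y)+\int_0^1\big(g_y+\bar\psi(y)-\beta\big)_+ .
\]
Therefore $\int L_y(u)\,\mu(dy)\le\beta u+\E(\psi(\varepsilon_1)-\beta)_+$. Since $f$ is log-concave, $\psi$ may be taken nondecreasing. Define $z_u$ by $\P(\varepsilon_1>z_u)=u$ and choose $\beta=\psi(z_u)$. We obtain
\begin{equation}\label{avg}
\int L_y(u)\,\mu(dy)\le\int_{z_u}^\infty\psi f=f(z_u).
\end{equation}
Now \eqref{lam}, \eqref{rearr}, Jensen's inequality and \eqref{avg} give
\[
\lambda^*\le h(f)+\int_0^1\!\!\int\log L_y(u)\,\mu(dy)\,du\le h(f)+\int_0^1\log f(z_u)\,du=0 .
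\]

Suppose that $\lambda^*=0$. Equality then holds in Jensen's inequality and in \eqref{avg} for almost every $u$. So $L_y(u)=f(z_u)=\int_0^u\psi(z_v)\,dv$ for almost every $(y,u)$. For almost every $y$, the function $g_y$ thus has the distribution of $\psi(\varepsilon_1)$. Hence, in the decomposition
\[
\psi(\varepsilon_1)=g_{X_1}(U_0)+\bar\psi(X_1),
\]
the two terms are independent and the first has the same law as the sum. The characteristic function of $\bar\psi(X_1)$ must equal $1$ near the origin, so $\bar\psi(X_1)=0$ a.s. This says that $p'=0$ almost everywhere, which is impossible for an absolutely continuous probability density on $\R$.
\end{proof}

\begin{remark}
The function $u\mapsto f(z_u)$ is concave exactly when $f$ is log-concave. Its role in isoperimetry on the line is studied by Bobkov \cite{Bobkov}.
\end{remark}

\subsection{Gaussian noise}

\begin{theorem}\label{gauss}
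Assume \textup{(A)}, $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and $\Var X_0<\infty$. Set $R^2=\Var r(X_0)/\Var X_0$. Then
\[
\lambda^*\le\tfrac12\log R^2,
\]
with equality if and only if $r$ is almost everywhere equal to an affine function.
\end{theorem}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. Then $I'=-\Phi^{-1}$, $I''=-1/I$, $\|I'\|_2=1$ and $\int_0^1\log I=-\frac12\log(2\pi e)$. Jensen's inequality, an integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{stam}
\int_0^1\log\frac{|\Gamma_y|}{I}\le\log\int_0^1\frac{|\Gamma_y|}{I}=\log\int_0^1|\Gamma_y|'\,I'\le\log\|g_y\|_2 .
\end{equation}
The boundary terms vanish because $|\Gamma_y(u)|\le\|g_y\|_2\min(u,1-u)^{1/2}$. Here $\|g_y\|_2^2=\sigma^{-4}\Var(\varepsilon_1\mid X_1=y)$ and $h(f)=\frac12\log(2\pi e\sigma^2)$. Hence
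\[
\lambda^*\le\frac12\log\frac{\E\Var(\varepsilon_1\mid X_1)}{\sigma^2}
\le\frac12\log\Big(1-\frac{\sigma^2}{\Var X_1}\Big)=\frac12\log R^2 .
\]
The second inequality compares $\E(\varepsilon_1\mid X_1)$ with the best affine predictor.

If $r(x)=ax+a'$, stationarity forces $|a|<1$, the map $G(\cdot,u)$ is affine with slope $a$, and $R^2=a^2$. So equality holds.

Conversely, assume equality. If $R^2=0$, then $r$ is almost everywhere constant. Otherwise $\E(\varepsilon_1\mid X_1=y)=-\sigma^2p'(y)/p(y)$ is affine. Thus $X_1$ is Gaussian, and characteristic functions show that $r(X_0)$ is Gaussian too. Equality in the first step of \eqref{stam} makes $\Gamma_y$ a multiple of $I$ for almost every $y$. Then $g_y$ is a multiple of $\Phi^{-1}$, so $r$ agrees almost everywhere with a monotone function. A monotone map between nondegenerate Gaussian laws is affine.
\end{proof}

\begin{remark}
Inequality \eqref{stam} is a form of Stam's inequality \cite{Stam}. For any noise with finite Fisher information $\mathcal I(f)=\int f'^2/f$, the same proof gives
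\[
\lambda^*\le h(f)+\frac12\log\frac{\mathcal I(f)-\mathcal I(p)}{2\pi e}.
\]
\end{remark}

\begin{remark}
For $r(x)=a\sin x$ and standard Gaussian noise, the forward exponent is at least $\log|a|-C$ by \cite{DT}. The backward exponent satisfies $\lambda^*\le\frac12\log\frac{a^2}{1+a^2}$ for every $a$.
\end{remark}

\section{Bernoulli representations for the reversed chain}\label{S3}

\subsection{Backward synchronous couplings}

When $r$ is merely measurable, the maps $G(\cdot,u)$ need not be continuously differentiable, and the usual stable manifold theorems do not apply. We control their increments by maximal functions. Let $d(y,y')=\min(1,|y-y'|)$ and
\[
M(y,u)=\sup_{y'\ne y}\frac{d(G(y,u),G(y',u))}{d(y,y')}.
\]

\begin{proposition}\label{max}
There are Borel functions $A$ and $B$ such that
\[
M(y,u)\le C\,A(y)^2A(G(y,u))\,B(y,u)
\]
and, for all $t\ge1$ and all $y$,
\[
\mu\{A>t\}\le\P(|X_0|>\sqrt t)+Ct^{-1/2},\qquad m\{u:B(y,u)>t\}\le2/t .
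\]
In particular $\E\log_+M(X_1,U_0)<\infty$. If $X_0$ has a moment of some positive order, so do $A(X_0)$ and $M(X_1,U_0)$.
\end{proposition}

\begin{proof}
Let $\nu$ be $\mu$ or Lebesgue measure on $(0,1)$. For $\phi\ge0$, let $\phi^*(y)$ be the supremum of the $\nu$-averages of $\phi$ over intervals with endpoint $y$. The Hardy--Littlewood inequality states that $\nu\{\phi^*>t\}\le2t^{-1}\int\phi\,d\nu$.

Put $\rho(y,y')=|F(y)-F(y')|$ and $D(y)=\sup_{y'\ne y}d(y,y')/\rho(y,y')$. Then $D\ge1/p$, and the supremum can be restricted to $|y'-y|\le1$. On $[-\sqrt t,\sqrt t]$, the function $D$ is therefore bounded by the maximal function of $p^{-1}\mathbf 1_{[-\sqrt t-1,\sqrt t+1]}$, whose $\mu$-integral is $2\sqrt t+2$. So $A=\max(1,b^*,D)$ has the stated tail. The function
\[
B(y,u)=\sup_{u'\ne u}\frac{\rho(G(y,u),G(y,u'))}{|u-u'|}
\]
is the maximal function of the derivative of $F\circ G(y,\cdot)$, which has integral $1$. This gives the tail of $B$.

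For all $y,y',z$,
\[
p(y)\{K(y,z)-K(y',z)\}=\int\{\mathbf 1_{v\le z}-K(y',z)\}\{f(y-r(v))-f(y'-r(v))\}\,\mu(dv).
\]
The modulus of the right side is at most $|\int_y^{y'}b\,d\mu|\le b^*(y)\rho(y,y')$. Let $x=G(y,u)$, $x'=G(y',u)$ and $u'=K(y,x')$. Taking $z=x'$ gives $|u'-u|\le A(y)^2\rho(y,y')$. Since $x'=G(y,u')$,
\[
d(x,x')\le A(x)\rho(x,x')\le A(x)B(y,u)A(y)^2\rho(y,y').
\]
It remains to note that $\rho\le\max(1,\|f\|_\infty)\,d$.
\end{proof}

For $0<\eta<1$, define $M_\eta$ as $M$, with the supremum restricted to $|y'-y|<\eta$. Set $\xi_\eta=\log\max(M_\eta,\eta)$. Then
\begin{equation}\label{step}
d(G(y,u),G(y',u))\le e^{\xi_\eta(y,u)}d(y,y')\qquad\text{whenever }d(y,y')<\eta .
\end{equation}
By Propositions \ref{formula} and \ref{max}, $\xi_\eta(X_1,U_0)$ is integrable, and its mean $\lambda_\eta$ decreases to $\lambda^*$ as $\eta\downarrow0$.

\begin{theorem}\label{sync}
Assume \textup{(A)} and $\lambda^*<0$, which is the case if $f$ is log-concave. Then, for all $y,y'\in\R$,
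\[
\limsup_{n\to\infty}\frac1n\log|Y_n(y)-Y_n(y')|\le\lambda^*\quad\text{a.s.}
\]
Moreover \eqref{BS} holds for a measurable $H$. Thus $\sigma(X_s:s\ge t)=\sigma(U_s:s\ge t)$ up to null sets.
\end{theorem}

\begin{proof}
We follow the usual scheme of combining local stability with accessibility of the diagonal; see \cite{LeJan,Newman}. Let $\Theta(y,y')=\P(Y_n(y)-Y_n(y')\to0)$.

We first prove local stability. By the ergodic theorem and \eqref{dom}, for every $y$ and $\eta$,
\begin{equation}\label{erg}
\frac1n\sum_{k=2}^n\xi_\eta(Y_{k-1}(y),U_{-k})\longrightarrow\lambda_\eta\quad\text{a.s.}
\end{equation}
Choose $\eta$ with $\lambda_\eta<0$. The supremum $S\ge0$ of the sums in \eqref{erg} over $n\ge1$ is a.s.\ finite. By \eqref{step} and induction, every $y'$ with $d(Y_1(y),Y_1(y'))<\eta e^{-S}$ synchronizes with $y$. As $G$ is continuous, there is an open interval $J_y\ni y$ all of whose points synchronize with $y$ on an event of probability at least $1/2$. Hence $\Theta\ge1/2$ on the open neighborhood $W=\bigcup_yJ_y\times J_y$ of the diagonal.

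We next show that every pair $(y,y')$ reaches $W$ with positive probability. The difference $Y_n(y)-Y_n(y')$ is a continuous function of $(U_{-1},\ldots,U_{-n})\in(0,1)^n$. If it vanishes somewhere for some $n$, the preimage of $W$ is a nonempty open set and we are done. Otherwise it has a constant sign for each $n$, and so
\[
\E|F(Y_n(y))-F(Y_n(y'))|=|\E F(Y_n(y))-\E F(Y_n(y'))|\longrightarrow0 .
\]
Also $\P(Y_n(y)\in[0,1])\to\mu([0,1])>0$. The claim follows, since $W$ contains every pair $(z,z')$ with $z\in[0,1]$ and $|F(z)-F(z')|$ below some fixed positive number.

The function $\sup_n\P((Y_n(y),Y_n(y'))\in W)$ is thus positive. It is lower semicontinuous by Fatou's lemma, and it is at most $2\Theta$. So $\Theta$ is bounded away from zero on compact sets. By L\'evy's zero--one law, $\Theta(Y_n(y),Y_n(y'))$ tends a.s.\ to the indicator of synchronization. The pair visits $[-a,a]^2$ infinitely often with probability at least $1-2\P(|X_0|>a)$, and on that event the limit cannot be $0$. Letting $a\to\infty$ gives $\Theta=1$. The rate then follows from \eqref{step} and \eqref{erg} by letting $\eta\downarrow0$.

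Finally, let $X'$ have law $\mu$ and be independent of the process. Given $U_{-1},\ldots,U_{-n}$, the variables $X_{-n}=Y_n(X_0)$ and $Y_n(X')$ are i.i.d. By stationarity,
\[
2\,\E\Var\big(F(X_0)\mid U_0,\ldots,U_{n-1}\big)=\E|F(Y_n(X_0))-F(Y_n(X'))|^2\longrightarrow0 .
\]
Hence $X_0$ is a.s.\ a measurable function of $(U_t)_{t\ge0}$.
\end{proof}

\subsection{Decay of the functional dependence coefficients}

We use the following result of Dedecker and Gou\"ezel \cite[Theorem 2]{DG}. For a stationary, irreducible, aperiodic and geometrically ergodic chain, there is $c>0$ such that
\begin{equation}\label{DG}
\P(|Z-\E Z|>t)\le2\exp\Big(-ct^2\Big/\sum_i\ell_i^2\Big)
\end{equation}
whenever $Z$ is a function of finitely many $X_i$ which changes by at most $\ell_i$ when $X_i$ alone is changed.

\begin{theorem}\label{rate}
Assume \textup{(A)}, let $f$ be log-concave, and let $1\le q<\infty$.
\begin{enumerate}
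\item[\textup{(i)}] If the chain is geometrically ergodic and $\E|X_0|^s<\infty$ for some $s>q$, then $\delta_q(n)\le Ce^{-cn^{1/3}}$.
\item[\textup{(ii)}] Suppose that $r$ is bounded and that, for some $c_0,C_0>0$,
\begin{equation}\label{tail}
f(x+z)\ge c_0f(x)^{C_0}\qquad(x\in\R,\ |z|\le1).
\end{equation}
Then $\delta_q(n)\le Ce^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{tail} holds for the Gaussian, Laplace and logistic laws, and for densities proportional to $e^{-|x|^\alpha}$ with $\alpha\ge1$. By the usual drift criterion \cite[Chapter 15]{MT} applied to $1+|x|^s$, part \textup{(i)} covers every Borel $r$ with $|r(x)|\le a|x|+C$ and $a<1$. This includes discontinuous threshold models.
\end{remark}

\begin{proof}
Set $\gamma=1/3$ in case (i) and $\gamma=1$ in case (ii). In case (ii) the chain satisfies Doeblin's condition and $X_0$ has all moments, so the assumptions of (i) also hold. Fix $\eta$ with $\lambda_\eta=-3\kappa<0$, and write $\xi_k=\xi_\eta(X_{1-k},U_{-k})$.

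\emph{Step 1: a deviation bound.} We claim that
\begin{equation}\label{LD}
\P(\xi_1+\cdots+\xi_n>-\kappa n)\le Ce^{-cn^\gamma}.
\end{equation}
Each $\xi_k$ is a function of $(X_{-k},X_{1-k})$ and is at least $\log\eta$. For $T\ge1$, \eqref{DG} gives
\[
\P\Big(\sum_{k=1}^n\min(\xi_k,T)>-2\kappa n\Big)\le2e^{-cn/T^2}.
\]
By Proposition \ref{max}, $\P(\max_{k\le n}\xi_k>T)\le Cne^{-cT}$. Taking $T=n^{1/3}$ proves \eqref{LD} in case (i).

In case (ii), iterating \eqref{tail} yields $\alpha\in(0,1/2]$ such that $f(y-r(x))\le Cp(y)^{2\alpha}$ for all $x,y$. Thus $f(y-r(x))\le Cp(y)^\alpha f(y-r(x))^{1/2}$. By H\"older's inequality,
\[
\sup_x\E\big(A(X_1)^\theta\mid X_0=x\big)\le C\Big(\int A^{\theta/\alpha}d\mu\Big)^\alpha\Big(\int f^{1/(2-2\alpha)}\Big)^{1-\alpha}.
\]
This is finite for small $\theta>0$, by Proposition \ref{max} and because $f$ decays at least exponentially.

Let $E$ be a finite set of indices, with $|E|$ elements. Successive conditioning on the past bounds $\E\prod_{t\in E}A(X_t)^\theta$ by $C^{|E|}$. Successive conditioning on the future does the same for $\E\prod_{t\in E}B(X_{t+1},U_t)^\theta$ when $\theta<1$. After reducing $\theta$, Proposition \ref{max} and H\"older's inequality give $\E\prod_{t\in E}M(X_{t+1},U_t)^\theta\le C^{|E|}$. Expanding the product below, we get
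\[
\E\exp\Big(\theta\sum_{k=1}^n(\xi_k-T)_+\Big)\le\E\prod_{k=1}^n\big(1+e^{-\theta T}M(X_{1-k},U_{-k})^\theta\big)\le(1+Ce^{-\theta T})^n .
\]
For a large fixed $T$, this implies $\P(\sum_{k\le n}(\xi_k-T)_+>\kappa n)\le e^{-cn}$. So \eqref{LD} holds in case (ii).

\emph{Step 2: one attempt at synchronization.} Choose $a$ with $\P(|X_0|>a)\le1/10$, and let $\mathcal K=[-a,a]^2$. If a pair of trajectories avoids $\mathcal K$ during $[n/2,n]$, then one of them lies outside $[-a,a]$ at $n/4$ or more of the times $1,\ldots,n$. By \eqref{DG} and \eqref{dom},
\begin{equation}\label{visit}
\P(\text{the pair avoids $\mathcal K$ during }[n/2,n])\le Ce^{-cn}.
\end{equation}
This holds uniformly over starting pairs in $\mathcal K$, and over initial laws whose two marginals are $\mu$.

Let $(y,y')\in\mathcal K$ and $d_n=d(Y_n(y),Y_n(y'))$. The variable $S=\sup_{n\ge0}(\xi_1+\cdots+\xi_n+\kappa n)$ is a.s.\ finite. Choose $\eta'>0$ with $C_a\P(\eta'e^S\ge\eta)\le1/4$. By Theorem \ref{sync}, there is $j\ge1$ with $\P(d_j<\eta')>3/4$. This is an open condition on $(y,y')$, so by compactness we may take $j\le j_0$ throughout $\mathcal K$. By \eqref{dom} and \eqref{step}, with probability at least $1/2$ we have $d_{j+n}<\eta e^{-\kappa n}$ for all $n\ge0$. Hence
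\[
\tau=\inf\{n:d_n>e^{\kappa(j_0-n)}\}\qquad\text{satisfies}\qquad\P(\tau<\infty)\le1/2 .
\]

Fix $n_0$ with $e^{\kappa(j_0-n_0)}<\eta$. If $\tau=n>n_0$, then \eqref{step} forces
\[
\sum_{k=n_0+1}^n\xi_\eta(Y_{k-1}(y),U_{-k})>-\kappa(n-n_0).
\]
So $\P(\tau=n)\le Ce^{-cn^\gamma}$ by \eqref{dom} and \eqref{LD}. On $\{\tau<\infty\}$, let $\zeta$ be the first time from $\tau$ on at which the pair lies in $\mathcal K$. With \eqref{visit} we obtain $\P(\tau<\infty,\ \zeta>n)\le Ce^{-cn^\gamma}$. All these bounds are uniform on $\mathcal K$. Therefore, for small $\beta>0$,
\begin{equation}\label{cycle}
\sup_{(y,y')\in\mathcal K}\E\big(e^{\beta\zeta^\gamma};\ \tau<\infty\big)\le3/4 .
\end{equation}

\emph{Step 3: repeated attempts.} Let $X_0'=G(X_1,U_0')$ and $\Delta_n=|Y_n(X_0)-Y_n(X_0')|$, so that $\delta_q(n)=\|\Delta_n\|_q$. The pair $(X_0,X_0')$ has marginals $\mu$ and is independent of $(U_{-k})_{k\ge1}$. By \eqref{visit}, its hitting time $\zeta_0$ of $\mathcal K$ has an exponential tail.

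Start an attempt at time $\zeta_0$, and after each failure start a new one at the next visit to $\mathcal K$. Let $\Sigma$ be the starting time of the first attempt that never fails. The strong Markov property, \eqref{cycle} and the subadditivity of $t\mapsto t^\gamma$ give, for small $\beta$,
\[
\E e^{\beta\Sigma^\gamma}\le\E e^{\beta\zeta_0^\gamma}\sum_{i\ge0}(3/4)^i<\infty .
\]
Thus $e_n:=\E\min(1,\Delta_n)\le\P(\Sigma>n/2)+e^{\kappa(j_0-n/2)}\le Ce^{-cn^\gamma}$. By H\"older's inequality, $\E\Delta_n^q\le e_n+(2\|X_0\|_s)^qe_n^{1-q/s}$, which completes the proof.
\end{proof}

\section{Pathological examples}\label{S4}

We first give an obstruction to \eqref{BS}. It is an elementary instance of the link between entropy and Lyapunov exponents, developed for random maps by Ledrappier and Young \cite{LY}. We write $\Ent$ for Shannon entropy.

\begin{proposition}\label{obst}
Assume \textup{(A)}. Let $\chi:\R\times(0,1)\to\N$ be Borel, with $\Ent(\chi(X_1,U_0))<\infty$. Suppose that, for almost every $u$, the map $G(\cdot,u)$ is injective on each level set of $\chi(\cdot,u)$. If $\lambda^*>0$, then there is no representation \eqref{BS}.
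\end{proposition}

\begin{proof}
Let $\chi_k=\chi(X_{1-k},U_{-k})$, and condition on $U_{-1},\ldots,U_{-n}$. The values of $(\chi_1,\ldots,\chi_n)$ partition the range of $X_0$ into sets $E$ on which $F\circ Y_n$ is injective. This map is differentiable almost everywhere and takes values in $(0,1)$. The area formula gives $\int_E|(F\circ Y_n)'|\le1$.

Let $E_n$ be the cell containing $X_0$, and let $Z_n=|Y_n'(X_0)|\,p(X_{-n})/p(X_0)$. Summing over cells gives $\E(Z_n\mu(E_n))\le1$. The chain rule gives $\E\log Z_n=n\lambda^*$. By Jensen's inequality and stationarity,
\[
n\lambda^*\le-\E\log\mu(E_n)=\Ent(\chi_1,\ldots,\chi_n\mid U_{-1},\ldots,U_{-n})
\le\sum_{k=1}^n\Ent\big(\chi(X_1,U_0)\mid U_0,\ldots,U_{k-1}\big).
\]
Under \eqref{BS} the summands tend to zero, so $\lambda^*\le0$.
\end{proof}

In both examples we use the fact that, for $V$ uniform on $(0,1)$ and real $\alpha,\beta$,
\begin{equation}\label{unif}
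\E\log|\alpha V+\beta|\ge\log|\alpha|-\log(2e).
\end{equation}
The function $r$ is bounded in both, so there is a unique stationary law and (A) holds.

\subsection{An autoregression that fails in both directions}

Let $r$ be the indicator of $\bigcup_{i\in\Z}[2i,2i+1)$, as in the first example of \cite{DT}. For Gaussian noise, Theorem \ref{rate} gives \eqref{BS} with geometric coefficients. A bounded multiplicative perturbation of the noise density destroys this representation.

\begin{proposition}
With this $r$, let $f(y)$ be proportional to $\varphi(y)e^{\cos(k\pi y)}$, where $k$ is a sufficiently large odd integer. Then $X_0$ is neither a function of $(\varepsilon_t)_{t\le0}$ nor a function of $(U_t)_{t\ge0}$.
\end{proposition}

\begin{proof}
The forward assertion is due to \cite{DT}. It can also be seen from the congruence $r(X_t)\equiv1+r(X_{t-1})+\lfloor\varepsilon_t\rfloor\pmod 2$, which shows that $r(X_0)$ is a fair coin independent of $(\varepsilon_t)_{t\le0}$.

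In particular $p(y)=(f(y)+f(y-1))/2$, and $K(y,x)=F(x)+v(y)S(x)$, where
\[
S(x)=\int_{-\infty}^x(2r-1)\,d\mu,\qquad v=\tanh\frac\ell2,\qquad
\ell(y)=\log\frac{f(y-1)}{f(y)}=y-\frac12-2\cos(k\pi y).
\]
By Proposition \ref{formula},
\[
\lambda^*=h(f)+\E\log|S(X_0)|+\E\log|v'(X_1)| .
\]
We bound each term from below, with constants independent of $k$. Since $f\le e^2\varphi$, we have $h(f)\ge-C$ and $p(y)\le Ce^{-y^2/4}$. Given $X_0\in[i,i+1)$, the variable $S(X_0)$ is uniform on an interval of length $\mu_i=\mu([i,i+1))$. So \eqref{unif} gives $\E\log|S(X_0)|\ge\sum_i\mu_i\log(\mu_i/(2e))\ge-C$. Finally,
\[
\log|v'(y)|\ge\log(2k\pi)+\log\Big|\sin(k\pi y)+\frac1{2k\pi}\Big|-|y|-4 .
\]
The negative part of the second term has a bounded integral over each interval of length $2$, uniformly in $k$. With the bound on $p$, this yields $\lambda^*\ge\log k-C$, which is positive for large $k$.

If $G(y,u)=G(y',u)=x$, then $(v(y)-v(y'))S(x)=0$. The function $S$ has countably many zeros, and $S(x)=0$ implies $u=F(x)$. So, for all but countably many $u$, the map $G(\cdot,u)$ is injective on each interval of monotonicity of $v$. These intervals form a periodic partition, which has finite entropy under $\mu$. Proposition \ref{obst} applies.
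\end{proof}

\subsection{An example with symmetric unimodal noise}

Let $\varphi_\sigma$ denote the density of $\mathcal N(0,\sigma^2)$.

\begin{proposition}
Let $f=(\varphi+\varphi_\sigma)/2$ with $\sigma$ sufficiently large. There is a step function $r$, with finitely many steps, for which $\lambda^*>0$ and there is no representation \eqref{BS}.
\end{proposition}

\begin{proof}
Fix $N\ge4$. Let $\mu$ have density $p=N^{-1}\sum_{j=1}^Nf(\cdot-j)$, and set $w_j(y)=f(y-j)/(Np(y))$. If $\mu\{r=j\}=1/N$ for $j=1,\ldots,N$, then $\mu$ is the stationary law and
\[
K(y,x)=\sum_ja_j(x)w_j(y),\qquad a_j(x)=N\mu\big(\{r=j\}\cap(-\infty,x]\big).
\]
Thus $\lambda^*=h(f)+\E\log|\sum_ja_j(X_0)w_j'(X_1)|$.

We first check that each $\log|w_j'|$ is $\mu$-integrable. We have
\begin{equation}\label{w}
\frac{w_j'(y)}{w_j(y)}=\bar\psi(y)-\psi(y-j)=\sum_lw_l(y)\{\psi(y-l)-\psi(y-j)\}.
\end{equation}
As $y\to+\infty$, $\psi(y)=y/\sigma^2+o(1)$, $w_N\to1$ and $\log w_j=O(y)$. The sum in \eqref{w} tends to $(j-N)/\sigma^2$ when $j<N$. When $j=N$, it is eventually at least $w_{N-1}/(2\sigma^2)$. The case $y\to-\infty$ is symmetric. So $\log|w_j'(y)|=O(|y|)$ at infinity. Local integrability follows from analyticity.

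We now choose $r$ at random. Let $V_1,\ldots,V_N$ be independent and uniform on $(0,1)$. Cut $\R$ into consecutive intervals $J_{l,j}$, with $0\le l<2k$ and $1\le j\le N$, arranged in lexicographic order, such that
\[
\mu(J_{l,j})=\frac{V_j}{kN}\quad(l<k),\qquad \mu(J_{l,j})=\frac{1-V_j}{kN}\quad(l\ge k).
\]
Set $r=j$ on $J_{l,j}$.

From now on, expectations also average over the $V_j$. The index $(l,i)$ of the interval containing $X_0$ is uniform, and $X_1=i+\varepsilon_1$. Let $T\in(0,1)$ be the relative position of $F(X_0)$ in $F(J_{l,i})$. Given $(l,i,V_i,\varepsilon_1)$, the variables $T$ and $V_j$, $j\ne i$, are independent and uniform. For $j\ne i$, the coefficient $a_j(X_0)$ is an affine function of $V_j$ alone, with slope at least $\min(l,2k-1-l)/k$. The coefficient $a_i(X_0)$ is an affine function of $T$, with slope $V_i/k$ or $(1-V_i)/k$.

When $0<l<2k-1$, apply \eqref{unif} to the $V_j$, $j\ne i$, for which $|w_j'(X_1)|$ is largest. For the two remaining values of $l$, apply it to $T$. These two values contribute at least $-(\log k+C(N,\sigma))/k$. Since $k^{-1}\sum_{l=1}^{k-1}\log(l/k)\ge-1$, we obtain
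\begin{equation}\label{lower}
\liminf_{k\to\infty}\E\lambda^*\ge h(f)+\E\log\max_{j\ne i}|w_j'(X_1)|-3 .
\end{equation}

Concavity of the entropy gives $h(f)\ge\frac12\log\sigma$. Unimodality gives $Np\le1+\|f\|_\infty\le2$. By \eqref{w},
\[
\max(|w_j'(y)|,|w_{j+1}'(y)|)\ge\omega(y-j),\qquad
\omega(t)=\tfrac14\min\{f(t),f(t-1)\}\,|\psi(t)-\psi(t-1)| .
\]
Among any four consecutive indices there is a pair $j,j+1$ that avoids $i$. As $\sigma\to\infty$, $f\to\varphi/2$ and $\psi(t)\to t$ locally uniformly. So, for large $\sigma$, the function $\omega$ exceeds a positive absolute constant on $[-3,3]$. The maximum in \eqref{lower} exceeds the same constant when $X_1\in[1,N]$.

When $X_1=N+t$ with $t>0$, the maximum is at least $\min\{\omega(t+1),\omega(t+3)\}$, and $p(N+t)\le N^{-1}\sum_{n\ge0}f(t+n)$. The function $\log\omega$ is locally integrable and is $O(t^2)$ at infinity. Hence this region contributes at least $-C(\sigma)/N$, and so does the region $X_1<1$. The right side of \eqref{lower} is therefore at least
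\[
\tfrac12\log\sigma-C-C(\sigma)/N,
\]
with $C$ absolute. Choosing $\sigma$, then $N$, then $k$ large, we find a realization of $r$ with $\lambda^*>0$.

It remains to verify the hypothesis of Proposition \ref{obst}. The equation $G(y,u)=x$ reads
\[
\sum_j(a_j(x)-u)f(y-j)=0 .
\]
On each $J_{l,i}$, the $a_j$ with $j\ne i$ are constant. So, except for finitely many $u$, the coefficients never all vanish. A nontrivial linear combination of $2N$ distinct Gaussian densities has a number of zeros bounded in terms of $N$. To see this, allow polynomial coefficients, divide by one exponential, differentiate until that term disappears, and use Rolle's theorem and induction. We may thus take for $\chi(y,u)$ the number of points $y'\le y$ with $G(y',u)=G(y,u)$, and $\chi=1$ for the exceptional $u$. This function is bounded, and it is Borel because $G$ is continuous.
\end{proof}

\section{Conclusion}

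For scalar autoregressions of order one with a positive log-concave noise density and a logarithmic moment, the instability found in \cite{DT} can occur in only one direction of time. The backward innovations always generate the process. Under the conditions of Theorem \ref{rate}, they also have rapidly decaying functional dependence coefficients, and no enlargement of the probability space is needed.

We have not shown that log-concavity is necessary. It would be interesting to describe all densities for which $\lambda^*<0$ for every $r$, and in particular to decide the case of Student laws. We do not know whether the exponent $1/3$ in Theorem \ref{rate}(i) can be improved. Finally, the rearrangement argument is one-dimensional, and it does not cover autoregressions of higher order or vector autoregressions.

\end{document}
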